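# The Li–Yang Qualification for Linear Separation Is Not Borel for Cones with Quasi-Interior but No Interior

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Yang derived linear separation for impossible set-valued systems from an inclusion involving the quasi-interior of the conic hull of the extended image. They remarked that this inclusion is hard to check. We measure the difficulty for systems with closed convex graph in separable Banach spaces, whose target set is the nonempty quasi-interior of a closed convex cone. The inclusion always holds if the cone has an interior point. For every other such cone, the systems satisfying it form a non-Borel set. This set is $\Pi^1_1$-complete when the decision space and the image space are reflexive. It is $\Pi^1_2$-complete when the decision space is not reflexive, or when the cone is the positive cone of $\ell^1$ or $L^1$. Linear separability itself is a Borel property. The same bounds hold for the exactness of linear scalarization, and $\Pi^1_1$-completeness already occurs for convex vector optimization problems with three real variables and values in $\ell^p$ or $L^p$, $1\le p<\infty$.

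## 1 Introduction

In image space analysis (for short, ISA), an optimality or equilibrium condition is written as the impossibility of a system. Impossibility is then certified by separating the image of the system from a target set $\mathcal H$ [1,2]. For convex systems this succeeds whenever $\mathcal H$ has an interior point. The positive cones of $\ell^p$ and $L^p$, $1\le p<\infty$, have none. This has led to a theory of separation based on the quasi-interior and the quasi-relative interior (see, e.g., [3–7]).

Disjointness from the quasi-interior does not ensure separation, so a qualification is needed. Li and Yang [8, Theorem 4.3] proved that an impossible convex system with extended image $\mathcal E$ is linearly separable if
$$\operatorname{qi}(\operatorname{cone}\operatorname{conv}\mathcal E)\subseteq \operatorname{cone}\operatorname{conv}\mathcal E-\mathcal H .$$
Their necessary optimality conditions for vector optimization rest on this inclusion. In [8, Sect. 7] they observe that it is difficult to verify, and they attribute this to the complexity of the quasi-interior as compared with the interior. A closely related sum rule was conjectured by Grad and Pop [9], and Zălinescu [10] showed that it can fail. It is natural to ask for a manageable description of the systems for which such inclusions hold. We know of no earlier lower bound for this problem.

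In this paper we show that no Borel description exists. Borel conditions form a generous class: they allow countably many measurements of the system, combined by countable conjunctions, disjunctions and limits. We work in separable Banach spaces, with systems whose graph is closed and convex, and with $\mathcal H=\operatorname{qi}P\neq\emptyset$ for a closed convex cone $P$. The complexity of the inclusion is as follows (Theorem 5.3).

| Cone | Spaces | Systems satisfying the inclusion |
|---|---|---|
| $\operatorname{int}P\ne\emptyset$ | any | all |
| $\operatorname{int}P=\emptyset$ | decision and image spaces reflexive | $\Pi^1_1$-complete set |
| $\operatorname{int}P=\emptyset$ | decision space not reflexive | $\Pi^1_2$-complete set |
| $\ell^1_+$ or $L^1_+$ | any nonzero decision space | $\Pi^1_2$-complete set |

The lower bounds use only systems that are impossible and linearly separable. For these cones with empty interior, the qualification is therefore strictly harder to decide than either the hypothesis of impossibility or the conclusion of separability. The bounds also apply to every weakening of the qualification that still gives multipliers at all weak solutions of conic problems (Corollary 5.1).

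The general methods come from descriptive set theory [11]. The use of the Effros structure for classes of Banach space objects follows Bossard [12]. Kaufman [13] used nonreflexivity to produce non-Borel sets from convex data. Complete sets at the second projective level were found in harmonic analysis by Becker, Kahane and Louveau [14]. We also use James's characterization of reflexivity [15], and a selection of biorthogonal vectors in the style of Johnson and Rosenthal [16].

Section 2 introduces the systems, the qualifications and the complexity classes. Section 3 proves the upper bounds. In Sect. 4 we encode quantifiers by superlinear functions. In Sect. 5 we transfer these codes to an arbitrary cone with quasi-interior but no interior. Section 6 gives applications to set-valued and single-valued vector optimization.

## 2 Preliminaries and ISA for Systems with Closed Convex Graph

Throughout, $X\neq\{0\}$ and $V$ are separable real Banach spaces, with closed unit balls $\mathbb B_X$ and $\mathbb B_V$. For a convex set $\mathcal A\subseteq V$ and $v\in\mathcal A$, put
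$$\operatorname{cone}\mathcal A:=\bigcup_{t\ge0}t\mathcal A,\qquad N_{\mathcal A}(v):=\{\lambda\in V^*:\lambda(a-v)\le0,\ \forall a\in\mathcal A\}.$$

**Definition 2.1** (see [3,4]) A point $v\in\mathcal A$ belongs to the quasi-interior $\operatorname{qi}\mathcal A$ if $N_{\mathcal A}(v)=\{0\}$. It belongs to the quasi-relative interior $\operatorname{qri}\mathcal A$ if $N_{\mathcal A}(v)$ is a linear subspace.

We fix a closed convex cone $P\ne V$ with $\mathcal H:=\operatorname{qi}P\neq\emptyset$, and a point $e\in\mathcal H$. Let $P^*$ be the cone of continuous linear functionals that are nonnegative on $P$. Then
$$\mathcal H=\{p\in P:\lambda(p)>0,\ \forall\lambda\in P^*\setminus\{0\}\}.$$
Hence $\mathcal H$ is a convex cone, $0\notin\mathcal H$, $\mathcal H+P=\mathcal H$ and $\operatorname{cl}\mathcal H=P$. Also, $P^*$ contains no line.

Let $\mathcal G$ be the family of closed convex sets $G\subseteq X\times V$ that contain the origin. Each $G\in\mathcal G$ is the graph of a mapping $F:X\rightrightarrows V$ and defines the system
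$$F(x)\cap\mathcal H\ne\emptyset,\quad x\in X. \tag{1}$$
A constraint on $x$ is expressed by empty values of $F$. The image and the extended image of (1) are
$$\mathcal K_G:=F(X),\qquad \mathcal E_G:=\mathcal K_G-P.$$
The set $\mathcal E_G$ is convex and contains $0$, so $\operatorname{cone}\mathcal E_G=\bigcup_{m\in\mathbb N,\,m\ge1}m\,\mathcal E_G$.

System (1) is *impossible* if $\mathcal K_G\cap\mathcal H=\emptyset$, or equivalently if $0\notin\mathcal E_G-\mathcal H$. It is *linearly separable* if some $\lambda\in P^*\setminus\{0\}$ is nonpositive on $\mathcal K_G$. We study three qualifications:
$$\operatorname{qi}(\operatorname{cone}\mathcal E_G)\subseteq\operatorname{cone}\mathcal E_G-\mathcal H, \tag{Q1}$$
$$\operatorname{qi}\mathcal E_G\subseteq\mathcal E_G-\mathcal H, \tag{Q2}$$
$$\mathcal K_G\cap\operatorname{qi}\mathcal E_G\subseteq\mathcal E_G-\mathcal H. \tag{Q3}$$
Condition (Q1) is that of [8, Theorem 4.3], whose other structural hypotheses hold in our setting. Condition (Q2) is the variant in [8, Remark 4.2]. It is also the nontrivial half of the sum rule $\operatorname{qi}(\mathcal K_G-P)=\mathcal K_G-\operatorname{qi}P$. Condition (Q3) expresses the exactness of linear scalarization (see Sect. 6.1).

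**Proposition 2.1** *Let $G\in\mathcal G$, and let $\mathcal A$ be $\mathcal E_G$ or $\operatorname{cone}\mathcal E_G$. The following statements hold:*

(i) *$N_{\mathcal A}(v)\subseteq P^*$ for all $v\in\mathcal A$, and $\operatorname{qri}\mathcal A=\operatorname{qi}\mathcal A$;*

(ii) *(Q2) implies (Q3), and (Q1) is equivalent to (Q2) if $G$ is a cone;*

(iii) *if $\operatorname{int}P\neq\emptyset$, then (Q1)–(Q3) hold.*

*Proof* (i) The inclusion follows from $\mathcal A-P=\mathcal A$. The equality follows because $P^*$ contains no line.

(ii) The first claim is immediate. If $G$ is a cone, then so is $\mathcal E_G$.

(iii) Here $\mathcal H=\operatorname{int}P$, so $\mathcal A-\mathcal H$ is open and convex. If $v\in\mathcal A$ lies outside this set, there is $\lambda\neq0$ with $\lambda(a-p)\le\lambda(v)$ for all $a\in\mathcal A$ and $p\in\mathcal H$. Letting $p\to0$ gives $\lambda\in N_{\mathcal A}(v)$. □

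By (i), our results also cover the quasi-relative interior version of [8, Theorem 4.3].

We give $\mathcal G$ the Effros Borel structure, generated by the sets $\{G:G\cap U\neq\emptyset\}$ with $U$ open. This makes $\mathcal G$ a standard Borel space. In such a space, a set is *analytic* if it is a projection of a Borel set, and $\Pi^1_1$ if its complement is analytic. It is $\Sigma^1_2$ if it is a projection of a $\Pi^1_1$ set, and $\Pi^1_2$ if its complement is $\Sigma^1_2$.

**Definition 2.2** Let $\Gamma$ be $\Pi^1_1$ or $\Pi^1_2$. A subset $\mathcal T$ of a standard Borel space is *$\Gamma$-hard* if every $\Gamma$ subset of $2^{\mathbb N}$ is the preimage of $\mathcal T$ under a Borel map. It is *$\Gamma$-complete* if, in addition, it belongs to $\Gamma$.

We write $\alpha|n$ for the first $n$ terms of a sequence $\alpha$, and $|\sigma|$ for the length of a word $\sigma$. The following facts are standard [11, Sects. 12, 25, 32, 37].

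(F1) There are Borel maps $G\mapsto(x_i(G),v_i(G))$, $i\ge1$, whose values form a dense subset of $G$.

(F2) The classes $\Pi^1_1$ and $\Pi^1_2$ contain the Borel sets. They are closed under countable unions and intersections, Borel preimages, and universal quantification over Polish spaces. The class $\Pi^1_2$ contains all analytic sets and all $\Pi^1_1$ sets.

(F3) A $\Pi^1_1$-hard set is not analytic, and hence not Borel. A $\Pi^1_2$-hard set is not $\Sigma^1_2$.

(F4) If $B\subseteq2^{\mathbb N}$ is $\Pi^1_1$, there is a tree $S$ on $2\times\mathbb N$ such that $y\in B$ iff no $\beta\in\mathbb N^{\mathbb N}$ satisfies $(y|n,\beta|n)\in S$ for all $n$.

(F5) If $B\subseteq2^{\mathbb N}$ is $\Pi^1_2$, there is a tree $S$ on $2\times2\times\mathbb N$ such that
$$y\in B\iff\forall\alpha\in2^{\mathbb N}\ \exists\beta\in\mathbb N^{\mathbb N}\ \forall n:\ (y|n,\alpha|n,\beta|n)\in S .$$

## 3 Upper Bounds for Qualifications (Q1)–(Q3)

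For integers $j$, put
$$\Lambda_j:=\{\lambda\in P^*:\lambda(e)=1,\ \|\lambda\|\le j\},\qquad \rho_j(p):=\min_{\lambda\in\Lambda_j}\lambda(p).$$
We only use those $j$ for which $\Lambda_j\neq\emptyset$. Each $\Lambda_j$ is weak\* compact, and each $\rho_j$ is concave and Lipschitz. Every nonzero element of $P^*$ has a positive multiple in some $\Lambda_j$. Thus
$$\mathcal H=\{p\in P:\rho_j(p)>0,\ \forall j\}$$
is a Borel set.

**Lemma 3.1** *The following subsets of $\mathcal G\times V$ are Borel:*
$$\mathcal S_1:=\{(G,v):\exists\lambda\in P^*\setminus\{0\}\ \forall i,\ \lambda(v_i(G))\le0\le\lambda(v)\},$$
$$\mathcal S_2:=\{(G,v):\exists\lambda\in P^*\setminus\{0\}\ \forall i,\ \lambda(v_i(G))\le\lambda(v)\}.$$

*Proof* By weak\* compactness, $(G,v)\in\mathcal S_2$ iff there is $j$ such that, for every $n$, some $\lambda\in\Lambda_j$ satisfies the first $n$ inequalities. For fixed $j$ and $n$, this is a closed condition on $(v_1(G),\dots,v_n(G),v)\in V^{n+1}$. Now apply (F1). The proof for $\mathcal S_1$ is the same. □

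**Lemma 3.2** *The relations $v\in\mathcal K_G$, $v\in\mathcal E_G$ and $v\in\mathcal E_G-\mathcal H$ are analytic in $(G,v)$. They are Borel if*
$$X\text{ is reflexive and }P\cap\mathbb B_V\text{ is weakly compact.} \tag{2}$$

*Proof* The three relations say that $(x,v+p)\in G$ for some $x\in X$ and some $p$ in $\{0\}$, $P$ or $\mathcal H$, respectively. Membership in $G$ is Borel by (F1), so the relations are analytic.

Assume (2). Let $C\subseteq X\times V$ be nonempty, convex and weakly compact. Since $G-C$ is closed,
$$G\cap((0,v)+C)\neq\emptyset\iff\inf_i\operatorname{dist}\big((x_i(G),v_i(G)-v),C\big)=0 .$$
The right side is Borel in $(G,v)$. Taking $C=m\mathbb B_X\times\{0\}$ and $C=m\mathbb B_X\times(P\cap m\mathbb B_V)$, for $m=1,2,\dots$, settles the first two relations.

For the third relation, we claim that
$$v\in\mathcal E_G-\mathcal H\iff\forall j\ \exists(x^j,p^j)\in X\times P:\ (x^j,v+p^j)\in G,\ \rho_j(p^j)>0. \tag{3}$$
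The forward implication is clear. For the converse, choose $\mu_j>0$ with $\sum\mu_j=1$ and $\sum\mu_j(\|x^j\|+\|p^j\|)<\infty$. Put $x:=\sum\mu_jx^j$ and $p:=\sum\mu_jp^j$. Then $(x,v+p)\in G$, because $G$ is closed and convex. Also $\rho_j(p)\ge\mu_j\rho_j(p^j)>0$ for all $j$, so $p\in\mathcal H$.

It remains to use the weakly compact convex sets $C=m\mathbb B_X\times\{p\in P\cap m\mathbb B_V:\rho_j(p)\ge1/m\}$. □

**Theorem 3.1** *The following statements hold:*

(i) *the linearly separable systems form a Borel subset of $\mathcal G$;*

(ii) *the impossible systems form a $\Pi^1_1$ set, which is Borel under (2);*

(iii) *each of (Q1)–(Q3) defines a $\Pi^1_2$ set, which is $\Pi^1_1$ under (2).*

*Proof* Separability means $(G,0)\in\mathcal S_2$, and impossibility means $0\notin\mathcal E_G-\mathcal H$. This gives (i) and (ii).

By Proposition 2.1 (i), condition (Q2) says that, for every $v\in V$,
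$$v\notin\mathcal E_G\quad\text{or}\quad(G,v)\in\mathcal S_2\quad\text{or}\quad v\in\mathcal E_G-\mathcal H .$$
For (Q3), replace the first alternative by $v\notin\mathcal K_G$. Condition (Q1) says that, for every $v\in V$,
$$(\forall m:\ v/m\notin\mathcal E_G)\quad\text{or}\quad(G,v)\in\mathcal S_1\quad\text{or}\quad(\exists m:\ v/m\in\mathcal E_G-\mathcal H).$$
The conclusion follows from Lemmas 3.1 and 3.2 and (F2). □

## 4 Coding Quantifiers by Superlinear Functions

A function is *superlinear* if it is concave and positively homogeneous. On $\mathbb R^2$ we use the norm $|z|:=\max\{|z_1|,|z_2|\}$.

**Definition 4.1** Let $W$ be a Banach space, possibly $\{0\}$, and let $B\subseteq2^{\mathbb N}$. A *code of $B$ over $W$* is a family of continuous superlinear functions $h^y_k:\mathbb R^2\times W\to\mathbb R$, where $k\ge1$ and $y\in2^{\mathbb N}$, with the following properties.

(a) For each $k$, the function $h^y_k$ depends on only finitely many digits of $y$. Moreover, $|h^y_k(z,u)|\le L_k(|z|+\|u\|)$ for a constant $L_k\ge1$ independent of $y$.

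(b) If $y\in B$, then for every $(z,u)$ there is $u'\in W$ such that $h^y_k(0,u')\ge h^y_k(z,u)$ for all but finitely many $k$.

(c) If $y\notin B$, then there is $z$ with $|z|=1$ such that
$$\limsup_{k\to\infty}\,[h^y_k(z,0)-h^y_k(z',u')]>0\quad\text{whenever }|z'|<1\text{ and }u'\in W .$$

In Sect. 5, the number $|z|$ will act as a cost. Property (b) says that the cost can be removed while all but finitely many of the values $h_k^y$ are maintained. Property (c) says that at some point it cannot even be lowered.

We index our codes by the finite binary words, enumerated once and for all. For a word $\sigma$ of length $n$, put $l_\sigma:=\sum_{i=1}^n2\sigma_i3^{-i}$ and $r_\sigma:=l_\sigma+3^{-n}$. Define
$$\gamma_\sigma(z):=z_1-9^n\big[(l_\sigma z_1-z_2)_++(z_2-r_\sigma z_1)_+\big].$$
For $\alpha\in2^{\mathbb N}$, put $z_\alpha:=(1,\sum_{i\ge1}2\alpha_i3^{-i})$. Note that $|z_\alpha|=1$.

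**Lemma 4.1** *The functions $\gamma_\sigma$ are superlinear, and the following statements hold:*

(i) *$\gamma_\sigma(z)\le z_1\le|z|$;*

(ii) *if $z$ is not a positive multiple of any $z_\alpha$, then $\gamma_\sigma(z)\le0$ for all but finitely many $\sigma$;*

(iii) *$\gamma_\sigma(z_\alpha)=1$ if $\sigma$ is a prefix of $\alpha$, and $\gamma_\sigma(z_\alpha)\le1-3^{|\sigma|}$ otherwise.*

*Proof* Superlinearity and (i) are clear, and (i) gives (ii) when $z_1\le0$. If $z_1>0$ and $s:=z_2/z_1$, then
$$\gamma_\sigma(z)=z_1\big(1-9^n\operatorname{dist}(s,[l_\sigma,r_\sigma])\big).$$
The intervals $[l_\sigma,r_\sigma]$ are those in the construction of the middle-thirds Cantor set $\Delta$.

If $s\notin\Delta$, then $\operatorname{dist}(s,[l_\sigma,r_\sigma])\ge\operatorname{dist}(s,\Delta)-3^{-n}$. This proves (ii).

The second coordinate of $z_\alpha$ lies in the interval of $\alpha|n$. Distinct intervals of generation $n$ are at distance at least $3^{-n}$. This proves (iii). □

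**Proposition 4.1** *Every $\Pi^1_1$ set $B\subseteq2^{\mathbb N}$ has a code over every Banach space $W$. The code can be chosen independent of $u$.*

*Proof* Take $S$ as in (F4). Represent a sequence $\tau=(n_1,\dots,n_r)$ of nonnegative integers by the word $\hat\tau:=0^{n_1}1\cdots0^{n_r}1$. Put
$$A(y):=\{\hat\tau:(y|\,|\tau|,\tau)\in S\}.$$
The word $\hat\tau$ is a prefix of $\hat\tau'$ iff $\tau$ is a prefix of $\tau'$. Hence $y\in B$ iff every $\alpha\in2^{\mathbb N}$ has only finitely many prefixes in $A(y)$.

Set $h^y_\sigma(z,u):=\gamma_\sigma(z)$ if $\sigma\in A(y)$, and $h^y_\sigma:=0$ otherwise. Property (a) is clear.

If $y\in B$, then Lemma 4.1 (ii) and (iii) show that, for each $z$, we have $h^y_\sigma(z,u)\le0$ for all but finitely many $\sigma$. This is (b).

If $y\notin B$, choose $\alpha$ with infinitely many prefixes in $A(y)$. For these prefixes $\sigma$,
$$h^y_\sigma(z_\alpha,0)-h^y_\sigma(z',u')\ge1-|z'| .$$
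This gives (c). □

To express a second quantifier, we let vectors of $W$ represent flows on the tree $\mathbb N^{<\mathbb N}$. By James's theorem [15], a nonreflexive Banach space $W$ admits bounded sequences $(\xi_n)\subseteq W$ and $(\varphi_m)\subseteq W^*$ such that
$$\varphi_m(\xi_n)=1\ \text{ if }m\le n,\qquad\varphi_m(\xi_n)=0\ \text{ if }m>n. \tag{4}$$
Put $\psi_m:=\varphi_m-\varphi_{m+1}$. Then $\psi_m(\xi_n)$ equals $1$ for $m=n$ and $0$ otherwise. On the closed linear span $W_0$ of the $\xi_n$, we have $\varphi_m\to0$ pointwise. Therefore
$$\varphi_1(u)=\sum_{m\ge1}\psi_m(u),\quad\forall u\in W_0. \tag{5}$$

Enumerate $\mathbb N^{<\mathbb N}$ as $\tau_1,\tau_2,\dots$ so that each node comes after its proper prefixes. Then $\tau_1=\emptyset$ and $|\tau_m|<m$. Write $\xi_\tau$ and $\psi_\tau$ for $\xi_m$ and $\psi_m$ when $\tau=\tau_m$. Let $D$ be the set of $u\in W_0$ such that
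$$\varphi_1(u)=2\psi_\emptyset(u),\qquad \psi_\tau(u)\ge0,\qquad2\sum_{i\in\mathbb N}\psi_{\tau^\frown i}(u)\le\psi_\tau(u),\quad\forall\tau. \tag{6}$$

**Lemma 4.2** *The set $D$ is a closed convex cone, and the following statements hold:*

(i) *for $\beta\in\mathbb N^{\mathbb N}$, the vector $u_\beta:=\sum_{r\ge0}2^{-r-1}\xi_{\beta|r}$ lies in $D$, satisfies $\varphi_1(u_\beta)=1$, and has $\psi_\tau(u_\beta)=0$ unless $\tau$ is a prefix of $\beta$;*

(ii) *if $u\in D$ and $\varphi_1(u)>0$, then there is $\beta\in\mathbb N^{\mathbb N}$ with $\psi_{\beta|r}(u)>0$ for all $r$.*

*Proof* The series in (6) have nonnegative terms, so the inequalities can be imposed on their partial sums. Thus $D$ is a closed convex cone. Statement (i) follows directly from (4).

For (ii), let $s_r:=\sum_{|\tau|=r}\psi_\tau(u)$. By (6), $2s_{r+1}\le s_r$. By (5) and (6), $\sum_rs_r=2s_0$. Hence $2s_{r+1}=s_r$ for all $r$, and the last inequality in (6) is an equality for every $\tau$.

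So every node $\tau$ with $\psi_\tau(u)>0$ has an immediate successor with the same property. The root has this property, and $\beta$ is obtained by induction. □

**Proposition 4.2** *If $W$ is not reflexive, then every $\Pi^1_2$ set $B\subseteq2^{\mathbb N}$ has a code over $W$.*

*Proof* Take $S$ as in (F5). For a binary word $\sigma$ of length $n$, put
$$J^y_\sigma:=\{m\le n:\ (y|\,|\tau_m|,\ \sigma|\,|\tau_m|,\ \tau_m)\notin S\},$$
$$\omega^y_\sigma(u):=\varphi_1(u)-n\operatorname{dist}(u,D)-n\sum_{m\in J^y_\sigma}|\psi_m(u)|,$$
$$h^y_\sigma(z,u):=\gamma_\sigma(z)+\omega^y_\sigma(u).$$
These functions are continuous and superlinear, and they satisfy (a).

Let $y\in B$, and fix $(z,u)$. If $z$ is not a positive multiple of any $z_\alpha$, then (b) holds with $u':=u$ by Lemma 4.1 (ii). Suppose that $z=cz_\alpha$ with $c>0$. Choose $\beta$ with $(y|n,\alpha|n,\beta|n)\in S$ for all $n$.

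If $\sigma$ is a prefix of $\alpha$, then no $\tau_m$ with $m\in J^y_\sigma$ is a prefix of $\beta$. Hence $\omega^y_\sigma(u_\beta)=1$. For any other $\sigma$, we have $\omega^y_\sigma(u_\beta)\ge1-n\ge1-3^n$, because $\sum_m|\psi_m(u_\beta)|=1$. By Lemma 4.1 (iii), $\omega^y_\sigma(u_\beta)\ge\gamma_\sigma(z_\alpha)$ for all $\sigma$. Superlinearity now gives
$$h^y_\sigma(0,u+cu_\beta)\ge\omega^y_\sigma(u)+c\,\omega^y_\sigma(u_\beta)\ge h^y_\sigma(z,u).$$
This proves (b).

Let $y\notin B$. Choose $\alpha$ for which no $\beta$ as in (F5) exists, and put $z:=z_\alpha$. Suppose that the inequality in (c) fails for some $z'$ and $u'$ with $|z'|<1$. Since $h^y_{\alpha|n}(z,0)=1$, Lemma 4.1 (i) yields
$$\liminf_{n\to\infty}\Big[|z'|+\varphi_1(u')-n\operatorname{dist}(u',D)-n\sum_{m\in J^y_{\alpha|n}}|\psi_m(u')|\Big]\ge1 .$$
It follows that $\varphi_1(u')>0$ and $u'\in D$. Moreover, if $(y|\,|\tau_m|,\alpha|\,|\tau_m|,\tau_m)\notin S$, then $m\in J^y_{\alpha|n}$ for all $n\ge m$, and so $\psi_m(u')=0$.

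The sequence $\beta$ given by Lemma 4.2 (ii) therefore satisfies $(y|n,\alpha|n,\beta|n)\in S$ for all $n$. This contradicts the choice of $\alpha$. □

## 5 Lower Bounds for Qualifications (Q1)–(Q3)

We first find, for an arbitrary cone with quasi-interior but no interior, positive functionals that can serve as independent coordinates.

**Lemma 5.1** *Assume that $\operatorname{int}P=\emptyset$. Let $\delta_k>0$, $k\ge1$, satisfy $\sum\delta_k\le1/2$. Then there are $g_0,g_1,\ldots\in P^*$ and a bounded sequence $w_0,w_1,\ldots\in V$ such that:*

(i) *$g_j(w_k)$ equals $1$ for $j=k$ and $0$ otherwise;*

(ii) *$g_0(e)=1$, and $g_k(e)\le\delta_k$ for $k\ge1$;*

(iii) *the subspace $V_0:=\{v:\sup_{k\ge1}|g_k(v)|/\delta_k<\infty\}$ is dense in $V$.*

*Proof* There are $\lambda_n\in P^*$ with $\|\lambda_n\|=1$ and $\lambda_n(e)\to0$. Otherwise, the bipolar theorem would place a ball about $e$ inside $P$. Every weak\* cluster point of $(\lambda_n)$ lies in $P^*$ and vanishes at $e$, so it is zero. Thus $\lambda_n\to0$ in the weak\* topology.

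Let $Y$ be a closed subspace of finite codimension. We claim that $\|\lambda_n|_Y\|>1/3$ for all large $n$. If not, then along a subsequence $\|\lambda_n-\nu_n\|\le1/3$, with $\nu_n$ in the finite-dimensional space $Y^\perp$. We may assume that $\nu_n\to\nu$ in norm. Then $\|\nu\|\ge2/3$, whereas weak\* lower semicontinuity of the norm gives $\|\nu\|\le1/3$. This proves the claim.

Choose $g_0\in P^*$ with $g_0(e)=1$, and a dense sequence $(d_i)$ in $V$. Apply the claim successively to $Y=\bigcap_{j<k}\ker g_j$. We obtain $g_k\in\{\lambda_n:n\ge1\}$ and $b_k\in V$, for $k\ge1$, such that
$$\|b_k\|\le3,\qquad g_k(b_k)=1,\qquad g_j(b_k)=0\ \ (0\le j<k),$$
$$|g_k(v)|\le\delta_k\quad\text{for }v\in\{e,d_1,\dots,d_k,b_1,\dots,b_{k-1}\}.$$
This gives (ii) and (iii).

Define $T:\ell^1\to V$ by $Tc:=\sum_{j\ge1}c_jb_j$. Then $g_0\circ T=0$, and
$$(g_k(Tc))_{k\ge1}=c+Nc,\qquad\text{where }(Nc)_k:=\sum_{1\le j<k}c_jg_k(b_j).$$
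On $\ell^1$ we have $\|N\|\le\sum\delta_k\le1/2$. For $k\ge1$, let $w_k$ be the image of the $k$th unit vector under $T(I+N)^{-1}$. Then $\|w_k\|\le6$. Finally, put $w_0:=e-\sum_{k\ge1}g_k(e)w_k$. These vectors satisfy (i). □

**Theorem 5.1** *Assume that $\operatorname{int}P=\emptyset$. Let $B\subseteq2^{\mathbb N}$. Suppose either that $B$ is $\Pi^1_1$, or that $B$ is $\Pi^1_2$ and $X$ is not reflexive. Then there is a Borel map $y\mapsto G_y$ from $2^{\mathbb N}$ to $\mathcal G$ such that:*

(i) *each $G_y$ is a cone and defines an impossible, linearly separable system;*

(ii) *if $y\in B$, then $G_y$ satisfies (Q1), (Q2) and (Q3);*

(iii) *if $y\notin B$, then $G_y$ satisfies none of them.*

*Proof* Identify $X$ with $\mathbb R\times W$, where $W$ is a closed hyperplane of $X$. If $X$ is not reflexive, neither is $W$. By Propositions 4.1 and 4.2, the set $B$ has a code $(h^y_k)$ over $W$. Put
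$$a_k:=2^{-k}/L_k,\qquad\delta_k:=2^{-k}a_k, \tag{7}$$
and take $g_k$ and $w_k$ from Lemma 5.1. Let $G_y$ be the set of $(t,u,v)\in\mathbb R\times W\times V$ for which some $z\in\mathbb R^2$ satisfies
$$g_0(v)\le-|z|,\qquad g_k(v)\le t\delta_k+a_kh^y_k(z,u),\quad\forall k\ge1. \tag{8}$$
Superlinearity shows that $G_y$ is a convex cone. It is closed, because the first inequality keeps $z$ bounded along every convergent sequence in $G_y$.

We check that $y\mapsto G_y$ is Borel. Put
$$\Phi_y(z,u):=-|z|w_0+\sum_{k\ge1}a_kh^y_k(z,u)w_k .$$
By (7) and Definition 4.1 (a), this vector depends continuously on $y$ for fixed $(z,u)$. By Lemma 5.1 (i), $G_y$ consists of the points $(t,u,\Phi_y(z,u)+v')$, where
$$g_0(v')\le0,\qquad g_k(v')\le t\delta_k,\quad\forall k\ge1 .$$
These restrictions do not involve $y$. Hence $\{y:G_y\cap U\neq\emptyset\}$ is open for every open set $U$.

Write $\mathcal K_y$ for the image of $G_y$. It is a convex cone, and $\mathcal K_y-P=\mathcal K_y$ because all $g_k$ lie in $P^*$. Thus each of (Q1)–(Q3) reduces to
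$$\operatorname{qi}\mathcal K_y\subseteq\mathcal K_y-\mathcal H. \tag{9}$$
The functional $g_0$ is nonpositive on $\mathcal K_y$ and positive on $\mathcal H$. This proves (i).

Taking $z=0$, $u=0$ and $t$ large in (8) shows that $\mathcal K_y\supseteq V_0\cap\{g_0\le0\}$. So $\mathcal K_y$ is dense in the half-space $\{g_0\le0\}$, and
$$\operatorname{qi}\mathcal K_y=\{v\in\mathcal K_y:g_0(v)<0\}. \tag{10}$$

To prove (ii), let $y\in B$ and $v\in\operatorname{qi}\mathcal K_y$. Choose $t$, $z$ and $u$ satisfying (8), and take $u'$ from Definition 4.1 (b). The finitely many exceptional indices can be absorbed by increasing $t$. Thus, for some $t'$,
$$g_k(v)\le t'\delta_k+a_kh^y_k(0,u'),\quad\forall k\ge1 .$$
Put $\varepsilon:=-g_0(v)>0$. By Lemma 5.1 (ii), the point $(t'+\varepsilon,u',v+\varepsilon e)$ satisfies (8) with $z=0$. Hence $v\in\mathcal K_y-\mathcal H$, and (9) holds.

To prove (iii), let $y\notin B$, and take $z$ from Definition 4.1 (c). The vector $v:=\Phi_y(z,0)$ lies in $\mathcal K_y$ and has $g_0(v)=-1$. By (10), $v\in\operatorname{qi}\mathcal K_y$.

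Suppose that $v+p\in\mathcal K_y$ for some $p\in\mathcal H$, with (8) satisfied by $t'$, $z'$ and $u'$. Then $|z'|\le1-g_0(p)<1$. Also, for $k\ge1$,
$$a_kh^y_k(z,0)=g_k(v)\le g_k(v+p)\le t'\delta_k+a_kh^y_k(z',u').$$
By (7), $h^y_k(z,0)-h^y_k(z',u')\le2^{-k}t'$. This contradicts (c), so (9) fails. □

For the positive cone of $L^1$, the image space can supply the nonreflexivity.

**Theorem 5.2** *Let $V$ be $\ell^1$ or $L^1([0,1])$, and let $P$ be its positive cone. Then the conclusion of Theorem 5.1 holds for every $\Pi^1_2$ set $B$, whether or not $X$ is reflexive.*

*Proof* Split the underlying measure space into two parts, so that $V=V'\times V''$ with both factors infinite-dimensional. Correspondingly, $P=P'\times P''$ and $\mathcal H=\mathcal H'\times\mathcal H''$. Partition the second part into sets $\Omega_1,\Omega_2,\dots$ of positive finite measure. Define $Q:V''\to\ell^1$ by
$$(Qv'')_n:=\int_{\Omega_{2n}}v''-\int_{\Omega_{2n-1}}v'' .$$
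This operator is bounded, and $Q(P'')=\ell^1$.

Let $G_y\subseteq(\mathbb R\times\ell^1)\times V'$ be the family constructed in the proof of Theorem 5.1 for $B$ and $P'$, with images $\mathcal K_y$. Write $X=\mathbb R\times W$, and put
$$\widetilde G_y:=\{(t,u,v',v'')\in X\times V:\ (t,Qv'',v')\in G_y\}.$$
This is the preimage of $G_y$ under a fixed bounded linear surjection, which is an open map. Hence $\widetilde G_y$ is a closed convex cone, and $y\mapsto\widetilde G_y$ is Borel.

The image of $\widetilde G_y$ projects onto $\mathcal K_y$. Its extended image is $\mathcal K_y\times V''$. Indeed, let $(t,c,v')\in G_y$ and $v''\in V''$. There is $p''\in P''$ with $Qp''=c-Qv''$, and then $(v',v''+p'')$ lies in the image of $\widetilde G_y$. Finally,
$$\operatorname{qi}(\mathcal K_y\times V'')=(\operatorname{qi}\mathcal K_y)\times V'',\qquad(\mathcal K_y\times V'')-\mathcal H=(\mathcal K_y-\mathcal H')\times V'' .$$
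So properties (i)–(iii) pass from $G_y$ to $\widetilde G_y$. □

Combining Proposition 2.1 with Theorems 3.1, 5.1 and 5.2 gives the main result.

**Theorem 5.3** *Let $X\neq\{0\}$ and $V$ be separable Banach spaces, and let $P\ne V$ be a closed convex cone with $\operatorname{qi}P\neq\emptyset$. Let $\mathcal Q$ be the set of $G\in\mathcal G$ that satisfy (Q1). Then:*

(i) *if $\operatorname{int}P\neq\emptyset$, then $\mathcal Q=\mathcal G$;*

(ii) *if $\operatorname{int}P=\emptyset$, then $\mathcal Q$ is $\Pi^1_1$-hard, and so is neither Borel nor analytic;*

(iii) *if $\operatorname{int}P=\emptyset$ and (2) holds, in particular if $X$ and $V$ are also reflexive, then $\mathcal Q$ is $\Pi^1_1$-complete;*

(iv) *if $\operatorname{int}P=\emptyset$ and $X$ is not reflexive, or if $P$ is the positive cone of $\ell^1$ or $L^1([0,1])$, then $\mathcal Q$ is $\Pi^1_2$-complete.*

*The same statements hold for (Q2) and (Q3).*

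The construction also limits the possible relaxations of (Q1).

**Corollary 5.1** *Assume that $\operatorname{int}P=\emptyset$, and let $\mathcal T\subseteq\mathcal G$. Suppose that, among the impossible and linearly separable systems whose graph is a cone, $\mathcal T$ contains all that satisfy (Q1) and none that violate (Q3). Then $\mathcal T$ is not analytic. In the cases of Theorem 5.3 (iv), it is not $\Sigma^1_2$.*

*Proof* For the families in Theorems 5.1 and 5.2, we have $G_y\in\mathcal T$ iff $y\in B$. Apply (F3). □

*Remark 5.1* Theorem 5.1 with $B=\emptyset$ shows that the sum rule discussed in [9,10] fails for every closed convex cone with quasi-interior but no interior in a separable Banach space. Theorem 5.3 shows further that the systems for which the rule holds cannot be recognized by a Borel condition.

## 6 Some Applications

We apply the preceding results to set-valued vector optimization problems (for short, SVOP) and to single-valued ones (for short, VOP).

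### 6.1 Applications to SVOP

Let $G\in\mathcal G$ be the graph of $F$, and consider the minimization of $M:=-F$ with respect to $\operatorname{qi}P$. A pair $(x,s)$ with $s\in M(x)$ is a *weak minimizer* if $(s-M(X))\cap\operatorname{qi}P=\emptyset$. We say that *linear scalarization is exact* if every weak minimizer $(x,s)$ admits $\lambda\in P^*\setminus\{0\}$ with $\lambda(s)=\min\lambda(M(X))$.

**Theorem 6.1** *Statements (i)–(iv) of Theorem 5.3 hold for the set of $G\in\mathcal G$ for which linear scalarization is exact.*

*Proof* Let $v=-s\in\mathcal K_G$. Weak minimality means $v\notin\mathcal K_G-\mathcal H=\mathcal E_G-\mathcal H$. By Proposition 2.1 (i), the multiplier exists iff $v\notin\operatorname{qi}\mathcal E_G$. Thus exactness is condition (Q3). □

The systems in [8] depend on a parameter $y$. When $X$ is not reflexive, even the measurability of the set of qualified parameters can depend on the axioms of set theory. For fixed $X$, $V$ and $P$, consider the following statement.

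(M) For every Borel map $y\mapsto G_y$ from $2^{\mathbb N}$ to $\mathcal G$, the set of $y$ for which $G_y$ satisfies (Q1) is measurable with respect to the completed coin-tossing measure.

**Corollary 6.1** *Let $V=\ell^2$ and $P=\ell^2_+$. For $X=\ell^2$, statement (M) is true. For $X=\ell^1$, it is independent of ZFC, provided that ZFC is consistent.*

*Proof* For $X=\ell^2$, the sets in question are $\Pi^1_1$, and such sets are measurable [11, Theorem 21.10].

For $X=\ell^1$, Theorem 5.3 (iv) shows that they are exactly the $\Pi^1_2$ subsets of $2^{\mathbb N}$. Under the axiom of constructibility, some $\Pi^1_2$ set is not measurable (Gödel; see [17, Chap. 25]). Under Martin's axiom and the negation of the continuum hypothesis, all $\Pi^1_2$ sets are measurable [18]. Each of these hypotheses is consistent relative to ZFC. □

### 6.2 Applications to VOP

For the usual positive cones, non-Borel behavior requires neither set-valued data nor infinitely many variables.

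Let $V$ be $\ell^p$ or $L^p([0,1])$, where $1\le p<\infty$, and let $P$ be its positive cone. Then $\mathcal H$ consists of the elements that are strictly positive almost everywhere. Let $\mathcal V$ be the Polish space of continuous $P$-convex maps $f:\mathbb R^3\to V$ with $f(0)=0$, under locally uniform convergence. For $f\in\mathcal V$, define (Q1)–(Q3) using
$$\mathcal K_f:=-f(\mathbb R^3),\qquad\mathcal E_f:=\mathcal K_f-P .$$
Condition (Q1) is equivalent to the qualification in [8, Theorem 6.5 (iii)] for the unconstrained minimization of $f$, at the point $0$. Condition (Q3) says that every weakly efficient solution minimizes $\lambda\circ f$ for some $\lambda\in P^*\setminus\{0\}$.

**Theorem 6.2** *Each of (Q1)–(Q3) defines a $\Pi^1_1$-complete subset of $\mathcal V$. The lower bound is realized by positively homogeneous maps for which $0$ is a weakly efficient solution admitting a multiplier.*

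*Proof* For the upper bound, we follow Sect. 3. In Lemma 3.1, replace the $v_i(G)$ by the values of $-f$ at the rational points. The relations $v\in\mathcal K_f$ and $v\in\mathcal E_f$ are projections of closed sets along the $\sigma$-compact space $\mathbb R^3$, so they are Borel. Equivalence (3), applied to the closed convex hypograph of $-f$, gives
$$v\in\mathcal E_f-\mathcal H\iff\forall j\ \exists m\ \exists x\in\mathbb R^3:\ -f(x)-v\in P,\ \ \rho_j(-f(x)-v)\ge1/m .$$
Note that the proof of (3) did not use (2). This relation is Borel for the same reason as the first two. The proof of Theorem 3.1 (iii) now applies.

For the lower bound, let $B$ be $\Pi^1_1$. Take its code $h^y_k(z)$ over $W=\{0\}$, and define $a_k$ and $\delta_k$ by (7). Partition the measure space into sets $\Omega_0,\Omega_1,\dots$ of positive finite measure. Let $\chi_k$ be the indicator of $\Omega_k$, scaled to have norm one. Put $f_y:=-F_y$, where
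$$F_y(t,z):=-|z|\chi_0+\sum_{k\ge1}\big(t\delta_k+a_kh^y_k(z)\big)\chi_k,\qquad(t,z)\in\mathbb R\times\mathbb R^2 .$$
The map $y\mapsto f_y\in\mathcal V$ is continuous, and each $f_y$ is positively homogeneous. So $\mathcal E:=\mathcal E_{f_y}$ is a cone, and (Q1) and (Q2) coincide. Every element of $\mathcal E$ is nonpositive on $\Omega_0$. Hence $0$ is weakly efficient, with integration over $\Omega_0$ as a multiplier.

Let $y\in B$ and $v\in\operatorname{qi}\mathcal E$. Then $v<0$ almost everywhere on $\Omega_0$. Otherwise, integration over $\Omega_0\cap\{v=0\}$ would be a nonzero element of $N_{\mathcal E}(v)$.

Choose $(t,z)$ with $v\le F_y(t,z)$. By Definition 4.1 (b), $h^y_k(z)\le0$ for all but finitely many $k$. So some $t'$ satisfies $t\delta_k+a_kh^y_k(z)<t'\delta_k$ for all $k\ge1$. It follows that $F_y(t',0)-v\in\mathcal H$. Thus (Q1)–(Q3) hold.

Let $y\notin B$. Take $z$ from Definition 4.1 (c), and put $v:=F_y(0,z)\in\mathcal K_{f_y}$. Any $\lambda\in N_{\mathcal E}(v)$ lies in $P^*$, is nonpositive on $\mathcal E$, and vanishes at $v$. The inequality $\lambda(F_y(1,0))\le0$ forces $\lambda=0$ outside $\Omega_0$. Then $0=\lambda(v)=-\lambda(\chi_0)$ gives $\lambda=0$. Hence $v\in\operatorname{qi}\mathcal E$.

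If $F_y(t',z')-v\in\mathcal H$ for some $(t',z')$, then $|z'|<1$ and $h^y_k(z)-h^y_k(z')<2^{-k}t'$ for all $k\ge1$. This contradicts (c). So $v\notin\mathcal E-\mathcal H$, and (Q1)–(Q3) all fail. □

*Remark 6.1* The map $F_y$ is positively homogeneous and nondecreasing in $t$. Therefore the extended image of the system $F_y(1,z)\in\mathcal H$, $z\in\mathbb R^2$, contains $0$ and has conic hull $\mathcal E_{f_y}$. Condition (Q1) is thus already $\Pi^1_1$-hard for single-valued concave systems in two real unknowns.

## 7 Conclusions

We have measured the complexity of the qualification of Li and Yang for systems with closed convex graph in separable Banach spaces, with the quasi-interior of a closed convex cone as target set. The qualification is automatic when the cone has an interior point, and it is not Borel otherwise. In the latter case, its complexity is exactly $\Pi^1_1$ when both spaces are reflexive, and exactly $\Pi^1_2$ when the decision space is not.

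These are worst-case bounds. They do not exclude useful sufficient conditions, and separability of a single system remains a Borel property. They show that every Borel sufficient condition for (Q1), or for exact linear scalarization, omits some systems that have the property.

One case is left open. If $\operatorname{int}P=\emptyset$, $X$ is reflexive and $P\cap\mathbb B_V$ is not weakly compact, we have proved $\Pi^1_1$-hardness and the upper bound $\Pi^1_2$. We have closed this gap only for the positive cones of $\ell^1$ and $L^1$. We also have not determined the complexity of (Q1) for single-valued concave systems in one real unknown.
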